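# Local Exact Controllability on a Boundary Segment for Semilinear Caputo Systems with One or Two Scalar Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which boundary profiles can be reached exactly, from rest, by a planar Caputo diffusion system of order $\alpha\in(0,1]$ with fixed zone actuators. The target region is a straight segment of the Neumann boundary. An actuator meets each end along a perpendicular edge, and a sufficiently deep rectangle over the segment lies in the domain and is free of actuators. If one end is a right-angled corner, a single actuator is used. For controls in a suitable Sobolev space, the linear system reaches precisely the real profiles (even ones, in the corner case) that extend to holomorphic functions of an explicit Sobolev class on a rhombus. For $L^2$ controls and $\alpha>1/2$, this class is $H^{3-1/\alpha}$. With an analytic nonlinearity vanishing to second order, small controls reach a neighbourhood of zero in the same space, and a pseudo-inverse iteration converges to the control.

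**Keywords:** Caputo derivative, Semilinear systems, Regional controllability, Reachable space, Holomorphic functions.

**MSC:** 35R11, 93B03, 93B05, 93C10.

## 1. Introduction

Diffusion equations with a Caputo time derivative describe transport in media with memory [9]. The memory makes their control theory differ from that of the heat equation. Approximate controllability from a subdomain survives [5]. However, the state cannot be brought to permanent rest [12], and a localized control that is bounded in time cannot in general bring it to zero at a given instant [1].

Regional boundary controllability prescribes the final state only on a part $\varGamma$ of the boundary. It was studied for parabolic systems in [19] and for linear fractional systems in [6]. Tajani, El Alaoui and Torres [18] gave sufficient conditions for semilinear Caputo systems. Their first theorem assumes that the traces reachable by the linear system form a closed subspace of $H^{1/2}(\varGamma)$. Their second passes through an internal region, and assumes that the Duhamel kernel sends the whole state space into the space reachable there. Neither reachable space is identified.

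In the first simulation of [18], the nonlinearity is $y^2$, and one scalar control acts on a small square that touches the side carrying $\varGamma$. This suggests a question: *which profiles on $\varGamma$ can such a system reach exactly?* The aim of this paper is to answer it, near the zero state, for
$$
\begin{cases}
{}^C D_{0^+}^\alpha y-\Delta y=F(y)+\sum_{j\in J}b_j(x)u_j(t)&\text{in }\Omega\times(0,T],\\
\partial_n y=0&\text{on }\partial\Omega\times(0,T],\\
y(\cdot,0)=0&\text{in }\Omega .
\end{cases}\tag{1}
$$
Here $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $0<\alpha\le1$, and $J$ has one or two elements.

Under the geometric hypotheses $(H_1)$ and $(H_2)$ of Section 3, which that simulation satisfies, and for the controls specified in $(H_3)$, we prove the following.

- The linear system reaches exactly a Sobolev space of holomorphic functions on a rhombus, whose angle at the actuators is $\pi(1-\alpha/2)$. This space depends neither on $T$ nor on the rest of the domain (Theorem 3.5).
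- If $F$ is analytic and $F(0)=F'(0)=0$, the traces reached by small controls form a neighbourhood of zero in that space (Theorem 3.6).
- If $F$ is entire and $F(0)=0$, an analytic profile of any size (even, at a corner) is reached on a sufficiently short segment, with actuators scaled to that segment (Theorem 3.8).

The closest earlier results concern $\alpha=1$. On an interval, the works [13, 2, 7] led to the theorem of Hartmann and Orsoni [8] that $L^2$ Dirichlet controls reach exactly the Bergman space of a square. Small holomorphic targets for semilinear equations on an interval were obtained in [10, 3]. In higher dimensions, [17] and [4] treat the linear and the semilinear equation in a ball. They control from the whole sphere, and their targets must be holomorphic beyond the natural domain. We know of no earlier exact description of the reachable traces of a planar semilinear diffusion equation with finitely many scalar controls, even for $\alpha=1$.

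Several ideas below come from these works. The splitting of the input map into an explicit part and a remainder follows [7], the separation of singularities by a $\bar\partial$ equation follows [8], and compact perturbations of reachable spaces are used in [3]. An algebra of bounded functions that are holomorphic over part of the domain, estimated by deforming contours, appears in [4] for subcritical openings. Here we must work at the critical opening, where our resolvent estimate is weaker than the sectorial one. We absorb this loss in a Fourier algebra in time. Null controllability, which is not available, is replaced by an argument on indicator diagrams.

Section 2 collects the function theory. Section 3 contains the controllability results. Section 4 gives the algorithm and two examples, and Section 5 states what is left open.

## 2. Preliminaries

Throughout, powers are principal values, $C$ and $c$ are positive constants, and
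$$
\varphi=\frac{\alpha\pi}{4},\qquad \theta=\frac\pi2-\varphi,\qquad \Sigma=\{w\ne0:|\arg w|<\theta\}.
$$
Let $A$ be the Neumann realization of $-\Delta$, and put $R_\kappa=(\kappa^2+A)^{-1}$. By the Gaussian bounds and the elliptic regularity valid on Lipschitz domains [16, 15], $R_\kappa$ maps $L^\infty(\Omega)$ into $C(\overline\Omega)$, and
$$
\|R_\kappa f\|_\infty\le C|\kappa|^{-2}\|f\|_\infty,\qquad |\arg\kappa|\le\pi/3.\tag{2}
$$
The Duhamel kernel is
$$
\mathcal E_\alpha(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha A)=\frac1{2\pi i}\int_\gamma e^{st}R_{s^{\alpha/2}}\,ds,\tag{3}
$$
where $\gamma$ consists of the rays $s_0+e^{\pm i(\pi/2+\varepsilon)}\mathbb R_+$, with $s_0>0$ arbitrary and $\varepsilon>0$ small. Its Laplace transform is $R_{s^{\alpha/2}}$. Taking $s_0=1/t$ shows that its norm on $L^\infty(\Omega)$ is at most $Ct^{\alpha-1}$.

**Definition 2.1.** Let $F:\mathbb R\to\mathbb R$ be locally Lipschitz, $b_j\in L^\infty(\Omega)$, and $u_j\in L^q(0,T)$ with $q>1/\alpha$. A mild solution of (1) is a function $y_u\in C([0,T];C(\overline\Omega))$ such that
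$$
y_u=\mathcal E_\alpha*\Big(F(y_u)+\sum_j b_ju_j\Big).
$$

There is at most one such solution, by the singular Gronwall inequality.

**Definition 2.2.** For $\rho\ge0$, let
$$
D_\rho=\{\zeta\in\mathbb C:|\operatorname{Re}(e^{\pm i\varphi}\zeta)|\le\rho\cos\varphi\}
$$
be the closed rhombus with vertices $\pm\rho$ and $\pm i\rho\tan\theta$. Given $a>0$ and $\sigma\in(1,5/2)$, we write $D$ for the interior of $D_a$. We write $\mathcal Z$ for the Hilbert space of holomorphic functions on $D$ that belong to the Sobolev space $H^\sigma(D)$.

**Lemma 2.3.** (i) *The operator*
$$
\mathcal Lg(\zeta)=\sum_{j,m=\pm1}\int_0^\infty g_{jm}(\xi)\exp\big(-\xi e^{im\varphi}(a-j\zeta)\big)\,d\xi
$$
*maps $L^2(\mathbb R_+,(1+\xi)^{2\sigma-1}d\xi)^4$ boundedly onto $\mathcal Z$. Its restriction to functions supported in $[0,1]$ is compact.*

(ii) *If $h$ is holomorphic in $D$ and $\lambda\ge1/2$, then*
$$
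\|h\|_{\mathcal Z}\le C\lambda^{\sigma-1/2}\big(\sup_D|h|+\lambda^{-2}\sup_D|h''|\big).
$$

*Proof.* Write $e^{im\varphi}(a-j\zeta)=Y-iX$. The rhombus $D$ is the intersection of the four half-planes $\Pi_{jm}=\{Y>0\}$.

The part $\xi<1$ of $\mathcal L$ is a Hilbert–Schmidt operator. For the rest, take a Schwartz function $\phi$ equal to $e^{-Y}$ for $Y\ge0$. By Plancherel's theorem, the squared $H^\sigma(\mathbb R^2)$ norm of $\int_1^\infty g(\xi)e^{i\xi X}\phi(\xi Y)\,d\xi$ is at most $C\int|g|^2\xi^{2\sigma-1}d\xi$. Thus $\mathcal L$ is bounded. This argument also works for $\sigma=1/2$.

To prove surjectivity, extend $h\in\mathcal Z$ to an element of $H^\sigma(\mathbb C)$ supported in a large disc $B$, and put $O=B\setminus\overline D$. Then $\bar\partial h\in H^{\sigma-1}(\mathbb C)$ is supported in $\overline O$. On $O$, set
$$
d_{jm}=\operatorname{dist}(\cdot,\Pi_{jm}),\qquad \chi_{jm}=d_{jm}^3\Big/\sum_{j',m'} d_{j'm'}^3 .
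$$
The derivatives of $\chi_{jm}$ of order $k\le2$ are $O(\operatorname{dist}(\cdot,D)^{-k})$. Hence multiplication by $\chi_{jm}$ is bounded on $L^2(O)$ and, by Hardy's inequality, on $H^2_0(O)$. By interpolation, it is bounded on the elements of $H^{\sigma-1}(\mathbb C)$ supported in $\overline O$ (see [14, Chapter 3 and Appendix B]).

The Cauchy transforms $h_{jm}=\frac1{\pi\zeta}*(\chi_{jm}\bar\partial h)$ have sum $h$. Each lies in $H^\sigma_{\rm loc}$, is holomorphic in $\Pi_{jm}$ and near infinity, and is $O(1/|\zeta|)$. So $h_{jm}$ belongs to the Hardy space of $\Pi_{jm}$, with boundary values in $H^{\sigma-1/2}(\mathbb R)$. The Paley–Wiener theorem now gives (i).

For (ii), Cauchy's formula writes a bounded holomorphic $h$ as a sum of four integrals over the sides of $D$. Each belongs to the Hardy space of the corresponding half-plane, with norm at most $C\sup|h|$. The boundedness of $\mathcal L$ for $\sigma=1/2$ gives $\|h\|_{H^{1/2}(D)}\le C\sup|h|$. Applying this to $h'$ and $h''$, we get $\|h\|_{H^{5/2}(D)}\le C(\sup|h|+\sup|h''|)$. The interpolation inequality between these two norms gives (ii). ∎

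**Lemma 2.4** (Pólya, see [11, Lecture 9]). *Let $L\not\equiv0$ be entire of exponential type. There is a nonempty compact convex set $S\subset\mathbb C$ such that, for every real $\psi$,*
$$
\limsup_{t\to\infty}t^{-1}\log|L(te^{i\psi})|=\max_{\zeta\in S}\operatorname{Re}(e^{i\psi}\zeta).
$$
*Moreover, $L(\kappa)=\oint e^{\kappa\zeta}B(\zeta)\,d\zeta$ on any contour surrounding $S$, for a function $B$ holomorphic outside $S$.*

We also use two standard facts. The range of a bounded operator between Hilbert spaces is closed if it has finite codimension, and finite codimension persists under compact perturbations.

## 3. Exact Regional $\mathcal B$-Controllability

We work under the following hypotheses.

$(H_1)$ There are $\ell>a\tan\theta$ and a rectangle $V=(-\ell',\ell')\times(-a',a')$ containing the closure of $Q=(-\ell,\ell)\times(-a,a)$, such that one of the following holds.

- *Side case:* $\Omega\cap V=V\cap\{x_1>0\}$, $\ \varGamma=\{0\}\times[-a,a]$, and $J=\{1,-1\}$.
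- *Corner case:* $\Omega\cap V=V\cap\{x_1>0,\ x_2>0\}$, $\ \varGamma=\{0\}\times[0,a]$, and $J=\{1\}$.

$(H_2)$ Each $b_j\in L^\infty(\Omega)$ is real, vanishes on $Q\cap\Omega$, and equals the indicator function of $\{jx_2>a\}$ near $\varGamma$.

$(H_3)$ The control space is $U=H^r(0,T)^J$, where $r\ge0$ and $\frac12-\alpha<r<\frac12-\frac\alpha4$.

The choice $r=0$ is allowed when $\alpha>1/2$. In all cases $U\subset L^q(0,T)^J$ with $1/q=1/2-r<\alpha$. We define $\mathcal Z$ with the exponent
$$
\sigma=3-\frac{1-2r}{\alpha}\in\Big(1,\frac52\Big).\tag{4}
$$
The target space $Z$ is the real Hilbert space of those $h\in\mathcal Z$ that are real on $(-a,a)$ and, in the corner case, even. We identify $h\in Z$ with the function $(0,x_2)\mapsto h(x_2)$ on $\varGamma$.

For $f$ defined on $\Omega$, let $\tilde f$ be the extension of $f|_{\Omega\cap V}$ to $V$ by even reflection in $x_1$, and also in $x_2$ in the corner case. For $0<\vartheta\le\theta$, let $P_\vartheta\subset\mathbb R\times\mathbb C$ be the convex hull of $\overline Q$ and the two points $(0,\pm ia\tan\vartheta)$. Its points are written $z=(x_1,\zeta)$, with $\zeta=x_2+i\eta$.

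Let $\mathcal A_\vartheta$ consist of the complex $f\in L^\infty(\Omega)$ such that $\tilde f|_Q$ has a continuous extension to $P_\vartheta$ that is holomorphic in $\zeta$ in the interior. The extension is unique. With the norm $\max(\|f\|_\infty,\sup_{P_\vartheta}|\tilde f|)$, this is a Banach algebra containing the $b_j$. We put $\mathcal A=\mathcal A_\theta$ and $\operatorname{tr}f=\tilde f(0,\cdot)$. For $f\in\mathcal A$, this trace is holomorphic in $D$, and even in the corner case.

We first study the complexified distance
$$
\varrho=\sqrt{(x_1-p_1)^2+(\zeta-p_2)^2},\qquad p\in\mathbb R^2\setminus Q .
$$

**Lemma 3.1.** *There is $\theta_0\in(0,\theta)$ such that the following hold for $\theta_0\le\vartheta\le\theta$, $z\in P_\vartheta$ and $p\in\mathbb R^2\setminus Q$ with $p\ne z$.*

(i) *We have $c|z-p|\le|\varrho|\le|z-p|$ and $|\arg\varrho|\le\vartheta$.*

(ii) *If $|\arg\kappa|\le\varphi$, then*
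$$
\operatorname{Re}(\kappa\varrho)\ge c|\kappa|\cdot
\begin{cases}|z-p|&\text{if }|p_1|\ge\ell,\\[2pt]
|p_2|-a+(x_1-p_1)^2/|z-p|&\text{if }|p_2|\ge a.\end{cases}
$$

(iii) *If $x_1=0$, $\zeta\in D_\rho$ with $0\le\rho\le a$, and $p\ne(0,\pm a)$, then $\varrho-(a-\rho)\in\Sigma$.*

*Proof.* Put $d=x_1-p_1$.

Suppose first that $|p_1|\ge\ell$. Then $|\eta|\le(a\tan\theta/\ell)|d|$, and the factor is less than $1$. Hence $\operatorname{Re}\varrho^2=|z-p|^2-2\eta^2\ge c|z-p|^2$. It follows that $|\arg\varrho|\le\theta_0$ for some $\theta_0<\pi/4\le\theta$, which gives (i) and (ii).

For (iii) in this case, put $X=\operatorname{Re}\varrho$, $Y=|\operatorname{Im}\varrho|$ and $t=\tan\theta\ge1$. Since $2Y^2=|\varrho|^2-\operatorname{Re}\varrho^2\le2\eta^2$, we have $Y\le|\eta|\le\rho t$. Also $X^2-Y^2\ge\ell^2-\eta^2>t^2(a^2-\rho^2)$. Therefore
$$
(a-\rho+Y/t)^2\le a^2-\rho^2+Y^2<X^2,
$$
which is (iii).

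Suppose now that $|p_2|\ge a$. Let $j$ be the sign of $p_2$, and put
$$
w=(|p_2|-a)+(a-j\zeta).
$$
Then $\varrho^2=w^2+d^2$, and both $a-j\zeta$ and $w$ lie in the closed sector $|\arg|\le\vartheta$. For $\lambda>0$, the number $w^2+\lambda$ has argument at most $2\vartheta$ in absolute value, and modulus at least $(|w|^2+\lambda)\cos\theta$. This proves (i).

If, say, $\operatorname{Im}w\ge0$, then $\operatorname{Im}\big(e^{-2i\theta}(w^2+\lambda)\big)\le-\lambda\sin2\theta$. Consequently
$$
\big|\arg\sqrt{w^2+\lambda}\big|\le\theta-\frac{c\lambda}{|w|^2+\lambda}.
$$
Taking $\lambda=d^2$ gives $\operatorname{Re}(\kappa\varrho)\ge c|\kappa|d^2/|z-p|$. The same inequality shows that
$$
\varrho-w=\frac12\int_0^{d^2}(w^2+\lambda)^{-1/2}\,d\lambda\in\Sigma\qquad\text{if }d\ne0 .
$$
Hence $\operatorname{Re}(\kappa\varrho)\ge\operatorname{Re}(\kappa w)\ge(|p_2|-a)\operatorname{Re}\kappa$, and (ii) follows. Finally,
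$$
\varrho-(a-\rho)=(\varrho-w)+(|p_2|-a)+(\rho-j\zeta).
$$
In the situation of (iii), all three terms lie in $\overline\Sigma$, and one of the first two lies in $\Sigma$. ∎

The next lemma is the main estimate.

**Lemma 3.2.** *For $|\kappa|\ge1/2$, $|\arg\kappa|\le\varphi$ and $f\in\mathcal A$,*
$$
\|R_\kappa f\|_{\mathcal A}\le C|\kappa|^{-1}\|f\|_{\mathcal A},\qquad \|R_\kappa b_j\|_{\mathcal A}\le C|\kappa|^{-2},\tag{5}
$$
$$
\|\operatorname{tr}R_\kappa f\|_{\mathcal Z}\le C|\kappa|^{\sigma-3/2}\|f\|_{\mathcal A}.\tag{6}
$$
*If $\theta_0\le\vartheta<\theta$, there is $\varepsilon>0$ such that*
$$
\|R_\kappa\|_{\mathcal L(\mathcal A_\vartheta)}\le C_\vartheta|\kappa|^{-2}\qquad\text{for }|\kappa|\ge1/2,\ |\arg\kappa|\le\varphi+\varepsilon.\tag{7}
$$

*Proof.* Write $k=|\kappa|$.

*Step 1: localization.* Let $h=R_\kappa f$, with $|\arg\kappa|\le\pi/3$. By the Neumann condition, $(\kappa^2-\Delta)\tilde h=\tilde f$ in $V$. Fix $\chi\in C_c^\infty(V)$ equal to $1$ near $\overline Q$, and put
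$$
g=(\kappa^2-\Delta)(\chi\tilde h)=\chi\tilde f-2\nabla\chi\cdot\nabla\tilde h-\tilde h\,\Delta\chi .\tag{8}
$$
By (2), both $\tilde h$ and $\Delta\tilde h$ are bounded by $C\|f\|_\infty$. The interior gradient estimate therefore gives $\|g\|_\infty\le C\|f\|_\infty$. Moreover, $g=\tilde f$ near $\overline Q$, and
$$
\tilde h=G_\kappa*g\ \text{ on }Q,\qquad G_\kappa(x)=\frac1{2\pi}K_0(\kappa|x|).
$$
We use the following bounds for the modified Bessel functions, valid for $\operatorname{Re}w\ge0$:
$$
|K_0(w)|\le C|w|^{-1/2}e^{-\operatorname{Re}w},\qquad |wK_1(w)|\le C(1+|w|)^{1/2}e^{-\operatorname{Re}w}.
$$

*Step 2: continuation.* Let $K$ be $G_\kappa$ or one of the two kernels of Step 4. For real $z\in Q$, polar coordinates centred at $z$ give
$$
\begin{aligned}
(K*g)(z)={}&\int_{\mathbb R^2\setminus Q}K(z-p)g(p)\,dp\\
&+\int_{\partial Q}\int_0^1K(\lambda(z-p))\,\tilde f(z+\lambda(p-z))\,\lambda\,d\lambda\;(p-z)\cdot n(p)\,dl(p).
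\end{aligned}\tag{9}
$$
We continue $K$ by replacing the distance with $\varrho$. Since $P_\vartheta$ is convex, Lemma 3.1(i) shows that the right side makes sense for $z\in P_\vartheta$ and is holomorphic in $\zeta$ in the interior. It is continuous on $P_\vartheta$, because $K(z-p)=O(|z-p|^{-1/2})$.

Let $M(t)=t^{-1/2}e^{-ct}$. We claim that
$$
\text{if }|K(\cdot)|\le M(k|\cdot|)\text{ at all arguments in (9), then }\ \sup_{P_\vartheta}|K*g|\le Ck^{-2}\|f\|_{\mathcal A_\vartheta}.\tag{10}
$$
For the first integral, this follows from $|z-p|\ge|\operatorname{Re}z-p|$. The second is at most
$$
Ck^{-2}\|f\|_{\mathcal A_\vartheta}\int_{\partial Q}\frac{|(p-z)\cdot n|}{|z-p|^2}\,dl ,
$$
and each side of $Q$ contributes at most $\pi$ to this last integral.

If $\vartheta<\theta$ and $\varepsilon$ is small, then $|\arg(\kappa\varrho)|\le\varphi+\varepsilon+\vartheta<\pi/2$. So (10) applies to a constant multiple of $G_\kappa$, and (7) follows.

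*Step 3: the critical opening.* Let $\vartheta=\theta$ and $|\arg\kappa|\le\varphi$. By Lemma 3.1(ii), the points with $|p_1|\ge\ell$ contribute at most $Ck^{-2}\|f\|_{\mathcal A}$ to (9), as in Step 2. For $|p_2|\ge a$ and $0<\lambda\le1$, we have
$$
\int_{\mathbb R}|K_0(\lambda\kappa\varrho)|\,dp_1\le\frac{C}{\lambda k}\,e^{-c\lambda k(|p_2|-a)}.\tag{11}
$$
To see this, put $\delta=|\zeta-p_2|$ and $d=x_1-p_1$, and take out the exponential factor using Lemma 3.1(ii). What remains of the integrand is at most $C(\lambda k\delta)^{-1/2}e^{-c\lambda kd^2/\delta}$ for $|d|\le\delta$, and at most $CM(\lambda k|d|)$ for $|d|>\delta$. Each has integral $O(1/(\lambda k))$.

By (11), the first integral in (9) is at most $Ck^{-2}\|f\|_{\mathcal A}$, and the second is at most $Ck^{-1}\|f\|_{\mathcal A}$. The second vanishes when $f=b_j$. This proves (5).

*Step 4: the trace.* We have $G_k=\int_k^\infty W_\mu\,d\mu$, where
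$$
W_\mu(x)=\frac{|x|}{2\pi}K_1(\mu|x|),\qquad
\partial_2^2W_\mu(x)=\frac{\mu}{2\pi}\Big(\frac{\mu x_2^2}{|x|}K_1(\mu|x|)-K_0(\mu|x|)\Big).
$$
Since $\mu$ is real and $|\arg\varrho|\le\theta<\pi/2$, these kernels are bounded in (9) by $C\mu^{-1}M(\mu|\cdot|)$ and $C\mu M(\mu|\cdot|)$, respectively. By (10) and Lemma 2.3(ii),
$$
\|(W_\mu*g)(0,\cdot)\|_{\mathcal Z}\le C\mu^{\sigma-7/2}\|f\|_{\mathcal A}.
$$
As $\sigma<5/2$, integration in $\mu$ gives $\|\operatorname{tr}R_kf\|_{\mathcal Z}\le Ck^{\sigma-5/2}\|f\|_{\mathcal A}$. For complex $\kappa$, write
$$
R_\kappa f=R_k\big(f+(k^2-\kappa^2)R_\kappa f\big).
$$
By (5), the function in parentheses has norm at most $Ck\|f\|_{\mathcal A}$. This proves (6). ∎

We now show that, seen from $\varGamma$, each actuator behaves like a half-plane source. Put
$$
\Phi_j^0(\kappa,\zeta)=\frac{e^{-\kappa(a-j\zeta)}}{2\kappa^2},\qquad j=\pm1 .
$$
We call $\Psi(\kappa,\zeta)$ a *remainder* if, for each $\rho\in[0,a]$, there are $\varepsilon,C>0$ such that $\Psi$ is holomorphic and satisfies
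$$
|\Psi(\kappa,\zeta)|\le Ce^{-(a-\rho)\operatorname{Re}\kappa-\varepsilon|\kappa|}\tag{12}
$$
for $\operatorname{dist}(\zeta,D_\rho)\le\varepsilon$, $|\arg\kappa|\le\varphi+\varepsilon$ and $|\kappa|\ge1/2$.

**Lemma 3.3.** *In the side case, $\operatorname{tr}R_\kappa b_j-\Phi_j^0$ extends to a remainder. In the corner case, $\operatorname{tr}R_\kappa b_1-\Phi_1^0-\Phi_{-1}^0$ extends to a remainder that is even in $\zeta$.*

*Proof.* For real $\zeta\in(-a,a)$, the number $\Phi^0_j(\kappa,\zeta)$ is the value at $(0,\zeta)$ of $G_\kappa*\mathbf 1_{\{jp_2>a\}}$. By (8) and $(H_2)$, each of the differences therefore has the form
$$
\Psi(\kappa,\zeta)=\frac1{2\pi}\int_EK_0(\kappa\varrho)\,g_\kappa(p)\,dp .\tag{13}
$$
Here $g_\kappa\in L^\infty$ is uniformly bounded and holomorphic in $\kappa$, and $E\subset\mathbb R^2\setminus Q$ is a fixed closed set that omits $(0,\pm a)$.

By Lemma 3.1(iii), $\varrho-(a-\rho)\in\Sigma$ for $\zeta\in D_\rho$ and $p\in E$. Also $\varrho=|p|+O(1)$ for large $p$. By compactness, there is $\varepsilon>0$ such that
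$$
\operatorname{Re}(\kappa\varrho)\ge(a-\rho)\operatorname{Re}\kappa+\varepsilon|\kappa|(1+|p|)
$$
for all $p\in E$ and all $(\kappa,\zeta)$ as in (12). Integration over $E$ finishes the proof. ∎

From now on $s=1+i\tau$ in integrals with respect to $\tau$, and $\hat u(s)=\int e^{-st}u(t)\,dt$. Controls on $(0,T)$ are extended by zero, which is a bounded operation on $H^r$ because $r<1/2$.

**Proposition 3.4.** *Let $\Phi_j=\Phi_j^0+\Psi_j$ for $j=\pm1$, where the $\Psi_j$ are any remainders. Then*
$$
\mathcal Hu=\frac1{2\pi}\sum_{j=\pm1}\int_{\mathbb R}e^{sT}\,\hat u_j(s)\,\Phi_j(s^{\alpha/2},\cdot)\,d\tau\tag{14}
$$
*defines a bounded operator from $H^r(0,T;\mathbb C)^2$ onto $\mathcal Z$.*

*Proof.* We first consider (14) on the larger space $\mathcal U$ of pairs $u$ with $e^{-t}u\in H^r(\mathbb R;\mathbb C)^2$. The integral converges at each point of $\overline D$, because $\Phi_j=O(|s|^{-\alpha})$ there and $r+\alpha>1/2$.

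*Step 1: $\mathcal H(\mathcal U)$ has finite codimension.* Define $\mathcal H^0$ by (14), with the kernel replaced by $\mathbf 1_{\{|\tau|>1\}}\Phi_j^0((i\tau)^{\alpha/2},\cdot)$. The substitution $\tau=m\xi^{2/\alpha}$, $m=\pm1$, gives $\mathcal H^0u=\mathcal Lg$, where $g$ is supported in $[1,\infty)$ and
$$
|g_{jm}(\xi)|=c\,\xi^{2/\alpha-3}\,|\hat u_j(1+im\xi^{2/\alpha})| .
$$
By (4),
$$
\sum_m\int_1^\infty|g_{jm}|^2\xi^{2\sigma-1}d\xi=c\int_{|\tau|>1}|\hat u_j(s)|^2|\tau|^{2r}d\tau .
$$
Every $g$ of finite norm supported in $[1,\infty)$ arises in this way. By Lemma 2.3(i), $\mathcal H^0$ is bounded and its range has finite codimension.

By Lemma 2.3(ii), $\|\partial_\kappa\Phi_j^0\|_{\mathcal Z}\le C|\kappa|^{\sigma-5/2}$ for $|\arg\kappa|\le\varphi$ and $|\kappa|\geq 1/2$. Also $|s^{\alpha/2}-(i\tau)^{\alpha/2}|\le C|\tau|^{\alpha/2-1}$. Hence, for $|\tau|>1$,
$$
|\tau|^{-2r}\big\|\Phi_j^0(s^{\alpha/2})-\Phi_j^0((i\tau)^{\alpha/2})\big\|_{\mathcal Z}^2\le C|\tau|^{3\alpha/2-3},
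$$
which is integrable. By (12) with $\rho=a$, we have $\|\Psi_j(\kappa)\|_{\mathcal Z}\le Ce^{-\varepsilon|\kappa|}$. Thus $\mathcal H-\mathcal H^0$ is a Hilbert–Schmidt operator, and Step 1 follows.

*Step 2: the finite horizon.* Put
$$
k_j(t)=\frac1{2\pi i}\int_\gamma e^{st}\Phi_j(s^{\alpha/2})\,ds,
$$
with $\gamma$ as in (3) and $s_0=1/2$. On $\gamma$ we have $\|\Phi_j\|_{\mathcal Z}\le C\exp(C|s|^{\alpha/2})$. So $k_j:(0,\infty)\to\mathcal Z$ is real analytic, and $\|k_j(t)\|_{\mathcal Z}\le Ce^{t/2}$ for $t\ge T$.

For real $\zeta\in(-a,a)$, the function $\Phi_j(s^{\alpha/2},\zeta)$ decays like $\exp(-c|s|^{\alpha/2})$ on and to the right of $\gamma$. Its inverse Laplace transform is therefore $k_j(t)(\zeta)$, extended by zero to $t\le0$. Plancherel's theorem gives $\mathcal Hu(\zeta)=\sum_j\int_{-\infty}^Tk_j(T-t)(\zeta)\,u_j(t)\,dt$. By the identity theorem,
$$
\mathcal Hu=\mathcal H(u\mathbf 1_{(0,T)})+\sum_j\int_{-\infty}^0k_j(T-t)\,u_j(t)\,dt\quad\text{in }\mathcal Z.\tag{15}
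$$
The last term is a Hilbert–Schmidt operator on $\mathcal U$. Hence the image of $H^r(0,T;\mathbb C)^2$ has finite codimension, and is closed.

*Step 3: density.* Let $\Lambda\in\mathcal Z^*$ annihilate this image. Testing with $u\in C_c^\infty(0,T)^2$ gives $\Lambda k_j=0$ on $(0,T)$, hence on $(0,\infty)$. By (15), $\Lambda\mathcal H=0$ on $\mathcal U$. Now take $\hat u_j$ compactly supported in $\tau$. We obtain $\Lambda\Phi_j(s^{\alpha/2})=0$ on $\operatorname{Re}s=1$. By analytic continuation, the entire function $L(\kappa)=\Lambda(e^{\kappa\zeta})$ satisfies
$$
L(j\kappa)=-2\kappa^2e^{a\kappa}\,\Lambda\Psi_j(\kappa),\qquad |\arg\kappa|\le\varphi,\ |\kappa|\ge1,\ j=\pm1.\tag{16}
$$

Suppose that $L\not\equiv0$, and let $S$ and $B$ be given by Lemma 2.4. Since $|L(\kappa)|\le C(1+|\kappa|)^3\max_{D_a}|e^{\kappa\zeta}|$, we have $S\subset D_a$. Let $\rho\in[0,a]$ be minimal with $S\subset D_\rho$.

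Differentiation at $\kappa=0$ shows that $\Lambda h=\oint hB\,d\zeta$ for polynomials $h$. By Runge's theorem, this holds for all $h$ holomorphic near $D_a$. Apply it to $\Psi_j(\kappa)$, on a contour close to $D_\rho$. Then (12) and (16) give
$$
|L(j\kappa)|\le C|\kappa|^2e^{\rho\operatorname{Re}\kappa-\varepsilon|\kappa|}\qquad\text{on the rays }\arg\kappa=\pm\varphi .
$$
So every $\zeta\in S$ satisfies $|\operatorname{Re}(e^{\pm i\varphi}\zeta)|\le\rho\cos\varphi-\varepsilon$. This contradicts the minimality of $\rho$ or the fact that $S\neq\emptyset$.

Thus $L\equiv0$. The exponentials span a dense subspace of $\mathcal Z$ by Lemma 2.3(i), so $\Lambda=0$. ∎

**Theorem 3.5.** *Assume $(H_1)$–$(H_3)$, and let $F=0$ and $T>0$. Then $H_\varGamma^\alpha:u\mapsto y_u(T)|_\varGamma$ is a bounded operator from $U$ onto $Z$.*

*Proof.* The Laplace transform of $y_u$ is $\sum_j\hat u_j(s)R_{s^{\alpha/2}}b_j$, which is integrable on $\operatorname{Re}s=1$. In the side case, Lemma 3.3 shows that the final trace is given by (14), and Proposition 3.4 applies.

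In the corner case, let $\Psi$ be the even remainder of Lemma 3.3, and take $\Psi_1=\Psi_{-1}=\Psi/2$. The final trace is then $\mathcal H(u,u)$. The reflection $\zeta\mapsto-\zeta$ turns $\mathcal H(u_1,u_{-1})$ into $\mathcal H(u_{-1},u_1)$. So if $\mathcal H(u_1,u_{-1})$ is even, it equals $\mathcal H(u,u)$ with $u=(u_1+u_{-1})/2$.

In both cases, a real target is also reached by the real part of the control. ∎

In particular, $\operatorname{Im}H_\varGamma^\alpha$ is dense but not closed in $H^{1/2}(\varGamma)$, so the closed-range assumption of [18] fails in this geometry. However, if the adjoint is taken between $U$ and $Z$, then
$$
H^\dagger=(H_\varGamma^\alpha)^*\big(H_\varGamma^\alpha(H_\varGamma^\alpha)^*\big)^{-1}
$$
is a bounded right inverse of $H_\varGamma^\alpha$. We use it for the semilinear system, under one more hypothesis.

$(H_4)$ The function $F:\mathbb R\to\mathbb R$ is locally Lipschitz, and $F(y)=\sum_{n\ge2}c_ny^n$ near $0$.

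**Theorem 3.6.** *Assume $(H_1)$–$(H_4)$, and let $T>0$. There are $\delta,C>0$ with the following properties.*

(i) *If $\|u\|_U\le\delta$, then $y_u$ exists, $y_u(T)|_\varGamma\in Z$, and $\|y_u(T)|_\varGamma\|_Z\le C\|u\|_U$.*

(ii) *If $z_d\in Z$ and $\|z_d\|_Z\le\delta/C$, there is a control $u^*$ with $\|u^*\|_U\le C\|z_d\|_Z$ and $y_{u^*}(T)|_\varGamma=z_d$. It is the limit of the geometrically convergent sequence*
$$
u^0=0,\qquad u^{n+1}=u^n+H^\dagger\big(z_d-y_{u^n}(T)|_\varGamma\big).\tag{17}
$$

*Proof.* Put $\nu=\max(0,\sigma-3/2)$, so that $\nu<\sigma-1$. Let $\mathcal Y$ be the space of functions $v:\mathbb R\to\mathcal A$ that vanish for $t\le0$ and have the form
$$
v(t)=\int_{\mathbb R}e^{i\tau t}v^\sharp(\tau)\,d\tau,\qquad
\|v\|_{\mathcal Y}=\int_{\mathbb R}(1+|\tau|)^{\alpha\nu/2}\|v^\sharp(\tau)\|_{\mathcal A}\,d\tau<\infty .
$$
The weight is submultiplicative, so $\mathcal Y$ is a Banach algebra. Multiplication by a function in $C_c^\infty(\mathbb R)$ is bounded on it. Define
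$$
\mathcal Gv=e^{-t}\,\mathcal E_\alpha*(e^tv),\qquad \mathcal Su=e^{-t}\,\mathcal E_\alpha*\sum_jb_ju_j .
$$
Both vanish for $t\le0$.

We have $(\mathcal Gv)^\sharp=R_{s^{\alpha/2}}v^\sharp$. Hence (5) and (6) give
$$
\|\mathcal Gv\|_{\mathcal Y}+\|\operatorname{tr}(\mathcal Gv)(T)\|_{\mathcal Z}\le C\|v\|_{\mathcal Y}.\tag{18}
$$
By the second bound in (5) and the Cauchy–Schwarz inequality,
$$
\|\mathcal Su\|_{\mathcal Y}\le C\int_{\mathbb R}|\hat u(s)|\,|s|^{\alpha\nu/2-\alpha}\,d\tau\le C\|u\|_U .\tag{19}
$$
The last step requires $\alpha\nu-2\alpha-2r<-1$, which by (4) is the condition $\nu<\sigma-1$.

Choose a real $\beta\in C_c^\infty(\mathbb R)$ with $\beta(t)=e^t$ on $[0,T]$, and set
$$
\mathcal N(v)=\sum_n c_n(\beta v)^{n-1}v .
$$
On a small ball of $\mathcal Y$,
$$
\|\mathcal N(v)-\mathcal N(v')\|_{\mathcal Y}\le C(\|v\|_{\mathcal Y}+\|v'\|_{\mathcal Y})\|v-v'\|_{\mathcal Y}.
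$$
For small $u$, the contraction principle therefore gives a solution of
$$
v_u=\mathcal Su+\mathcal G\mathcal N(v_u).
$$
It depends on $u$ in a Lipschitz way, vanishes for $u=0$, and is real on $\Omega$. On $[0,T]$ we have $e^t\mathcal N(v_u)=F(e^tv_u)$, so $e^tv_u$ is the mild solution of (1). Hence
$$
y_u(T)|_\varGamma=H_\varGamma^\alpha u+N(u),\qquad N(u)=e^T\operatorname{tr}\big(\mathcal G\mathcal N(v_u)\big)(T).
$$
By (18), $N$ takes values in $Z$, with $N(0)=0$ and
$$
\|N(u)-N(u')\|_Z\le C_1(\|u\|_U+\|u'\|_U)\|u-u'\|_U .
$$
This proves (i).

For small $z_d$, consider $u\mapsto H^\dagger(z_d-N(u))$ on the ball of radius $2\|H^\dagger\|\|z_d\|_Z$. Its Lipschitz constant is at most $4C_1\|H^\dagger\|^2\|z_d\|_Z\le1/2$, so it is a contraction of that ball. The fixed point satisfies $H_\varGamma^\alpha u^*+N(u^*)=z_d$. Since $H^\dagger H_\varGamma^\alpha$ is the identity on the range of $H^\dagger$, the iterates starting from $0$ are those of (17). ∎

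The rhombus is not an artifact of the choice of $U$.

**Proposition 3.7.** *Assume $(H_1)$, $(H_2)$ and $(H_4)$. Let $q>1/\alpha$ and $0<\vartheta<\theta$. If $\|u\|_{L^q}$ is small enough, then $y_u(T)|_\varGamma$ extends holomorphically to the open rhombus with vertices $\pm a$ and $\pm ia\tan\vartheta$. In the corner case, the extension is even.*

*Proof.* We may assume $\vartheta\ge\theta_0$. By (7) and (3) with $s_0=1+1/t$, we have $\|\mathcal E_\alpha(t)\|_{\mathcal L(\mathcal A_\vartheta)}\le Ct^{\alpha-1}$ on $(0,T]$. By Hölder's inequality, $\mathcal E_\alpha*\sum_jb_ju_j$ is small in the Banach algebra $C([0,T];\mathcal A_\vartheta)$. The contraction principle gives the mild solution in that algebra. ∎

Finally, smallness of the target can be exchanged for shortness of the segment.

**Theorem 3.8.** *Let $\Omega$ coincide near the origin with the half-plane $\{x_1>0\}$ or with the quadrant $\{x_1,x_2>0\}$, and define $\varGamma$ and $J$ accordingly, as in $(H_1)$. Let $F$ be entire and real on $\mathbb R$, with $F(0)=0$. Let $z_d$ be real analytic near $0$, and even in the quadrant case. Assume $(H_3)$, and let $T>0$.*

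*Then, for all small $a>0$, the actuators $b_j=\mathbf 1_{\{0<x_1<a,\ a<jx_2<2a\}}$ admit a control $u\in U$ with $y_u(T)|_\varGamma=z_d$.*

*Proof.* We use controls that vanish before time $T-a^{2/\alpha}$. Shift the time origin to that instant, and rescale space by $a$ and time by $a^{2/\alpha}$. We obtain system (1) on $\Omega/a$ with horizon $1$, a fixed segment, fixed actuators, and nonlinearity $a^2F$. The new target $z_d(a\,\cdot)$ is bounded in $Z$ as $a\to0$.

For small $a$, hypotheses $(H_1)$ and $(H_2)$ hold with fixed $Q$ and $V$. The constant in (2) is invariant under scaling. So the constants in (12), (18) and (19) do not depend on $a$.

Let $H_a$ be the rescaled linear input operator. We show that $H_a^\dagger$ stays bounded. Fix $\kappa$. The reflection of $R_\kappa b_j$, minus $G_\kappa*\tilde b_j$, is uniformly bounded and is annihilated by $\kappa^2-\Delta$ in a disc of radius $c/a$. Any local limit is a bounded solution on $\mathbb R^2$, hence is zero. So the difference tends to zero in $C^1_{\rm loc}$.

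By (8), the densities $g_\kappa$ in (13) therefore converge uniformly in $p$, and their limits define remainders. By (12) and dominated convergence in (14), $H_a$ converges in operator norm. The limit is onto $Z$, by Proposition 3.4 and the proof of Theorem 3.5. Hence $\|H_a^\dagger\|$ is bounded for small $a$.

Define $\mathcal N$ as before, now including the term $n=1$. It is Lipschitz on bounded subsets of $\mathcal Y$. Put
$$
u(v)=H_a^\dagger\Big(z_d(a\,\cdot)-a^2e\operatorname{tr}\big(\mathcal G\mathcal N(v)\big)(1)\Big).
$$
For small $a$, the map $v\mapsto\mathcal Su(v)+a^2\mathcal G\mathcal N(v)$ is a contraction of a fixed ball of real elements of $\mathcal Y$. Its fixed point gives the required control. ∎

## 4. Algorithm and Examples

Sequence (17) is the residual correction scheme of [18], applied directly on $\varGamma$ and in the norm of $Z$. It needs no internal region and no extension of the target into $\Omega$.

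**Algorithm 1.**

- *Data:* a small target $z_d\in Z$, a tolerance $\varepsilon>0$, and $u=0$.
- *Repeat:* solve (1), compute $e=z_d-y_u(T)|_\varGamma$, and replace $u$ by $u+H^\dagger e$.
- *Until:* $\|e\|_Z\le\varepsilon$.

Under the hypotheses of Theorem 3.6, the algorithm stops after $O(\log(1/\varepsilon))$ steps. The examples below are consequences of the theorems and involve no simulation.

**Example 4.1.** The first system simulated in [18] has
$$
\Omega=(0,1)^2,\quad \alpha=0.3,\quad T=3,\quad F(y)=y^2,\quad b_1=\mathbf 1_{[0,0.2]\times[0.2,0.4]} .
$$
This is the corner case with $a=0.2$. Indeed, $a\tan\theta=0.2\cot(0.075\pi)\approx0.833$, so we can take $\ell=0.9$.

Choose $r=0.35$, which gives $\sigma=2$. By Theorem 3.6, small controls in $H^{0.35}(0,3)$ reach on $\{0\}\times[0,0.2]$ a full neighbourhood of zero among the real even holomorphic functions in $H^2(D)$. For instance, every small multiple of $3-13x_2^2$ is reached exactly.

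The target used in [18] is $7x_2^3-13x_2^2+3$ on $\{0\}\times[0,0.1]$, which is not even. By Proposition 3.7, no nonzero multiple of it is reached exactly by a control that is small in $L^q$, $q>10/3$. This does not conflict with the numerical approximation reported there.

**Example 4.2.** Keep the same domain, actuator and nonlinearity, and let $\alpha$ vary in $[0.3,1]$. Consider
$$
z_d(x_2)=\frac{\varepsilon}{3+25x_2^2}\qquad\text{on }\{0\}\times[0,0.2].
$$
Its poles $\pm i\sqrt3/5$ lie outside $\overline D$ when $\alpha>2/3$, and inside $D$ when $\alpha<2/3$.

If $\alpha>2/3$, then for small $\varepsilon$ this profile is reached in any prescribed time by an $L^2$ control of norm $O(|\varepsilon|)$. If $\alpha<2/3$ and $q>1/\alpha$, there is $\delta>0$ such that no control with $\|u\|_{L^q}\le\delta$ reaches it, for any $\varepsilon\ne0$. So $2/3$ is a critical order for this target.

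## 5. Conclusion

Under $(H_1)$–$(H_4)$, we have identified the traces that system (1) reaches on a boundary segment with small controls. They form a neighbourhood of zero in a Sobolev space of holomorphic functions, and the nonlinearity costs neither regularity nor domain of holomorphy. As $\alpha$ decreases, the rhombus grows, so targets must be holomorphic on a larger set.

The proofs require a zero initial state, a straight segment, and actuators that touch it. They do not cover curved arcs, or the interior point actuator of the second example in [18]. Determining the reachable traces of the semilinear system in those settings is left open.
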